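# Carleman weight functions at the mesh scale and application to the growth of discrete solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Carleman estimates are usually proved when the product $sh$ of the large parameter and the mesh size is small. We ask which functions are Carleman weights when $sh$ is a fixed number. For the finite-difference Laplacian in dimension $d\ge2$, we characterize the continuous functions that give an interior Carleman estimate with subexponential loss. For the usual weights $\varphi=e^{\lambda\psi}$, we find the optimal bound on $sh|\nabla\varphi|_\infty$ that is valid for all $\psi$ without critical points and all large $\lambda$. It is infinite for $d=2$, finite for $d\ge3$, and tends to $2.399\ldots$ as $d\to\infty$. In the plane, we prove that the limits of $h\log|u_h|$, for local solutions of $\Delta_hu_h=V_hu_h$ with $V_h=o(h^{-3/2})$, are exactly the viscosity subsolutions of an explicit quasilinear equation.

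## 1. Introduction

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be open, and consider on $h\mathbb Z^d$ the operator
$$\Delta_h=\sum_{j=1}^dD_j^2,\qquad D_ju(x)=\frac1h\Big(u\big(x+\tfrac h2e_j\big)-u\big(x-\tfrac h2e_j\big)\Big).$$
The simplest discrete Carleman estimate reads
$$s^3\|e^{s\varphi}u\|^2\le C\|e^{s\varphi}\Delta_hu\|^2,\tag{1.1}$$
for $u$ supported in a fixed compact set. Boyer, Hubert and Le Rousseau [3] proved estimates of this type for $\varphi=e^{\lambda\psi}$, with $\lambda$ large and $sh$ small. Related estimates give $\phi$-null controllability of discrete parabolic equations [4, 10, 17], stability for the discrete Calderón problem [6, 16], and three-balls inequalities [2, 7].

All these works keep $sh$ small, so that the weight behaves as in the continuum. Pérez [17] quantifies this in arbitrary order and dimension: difference and average operators act on $e^{-s\varphi}$ like their continuous counterparts, up to errors carrying a factor $(sh)^2$. In applications, however, one takes $s$ as large as possible, and $sh$ need not tend to zero. The error is then part of the leading term. Indeed, for fixed $sh$, Taylor's formula gives
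$$e^{s\varphi}D_j^2e^{-s\varphi}=2h^{-2}\big(\cosh(sh\,\partial_j\varphi)-1\big)+O(h^{-1}).$$
This suggests the question studied here: *which functions are Carleman weights when $sh$ is fixed, and how large may $sh$ be?*

The answer differs from the continuous one even for small $sh$. The harmonic function $x_1x_2$ is a Carleman weight for the Laplacian in the plane. On the lattice it loses an exponential factor near the origin, for every fixed $sh>0$ (Remark 1.4).

For differential operators and smooth weights, necessary conditions and sufficient conditions are due to Hörmander [12, Chapter VIII]. On the lattice, particular weights have been used beyond the range of small $sh$ by Fernández-Bertolin, Roncal and Stan [8], and by Ganguly and Liu [9], who apply the commutator method to the exact lattice symbol. These works are the closest to ours. We know of no earlier characterization of the lattice weights, or of the possible growth of solutions.

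### 1.1. Discrete setting and main results

We write $E_h=E\cap h\mathbb Z^d$, $\|\cdot\|$ for the $\ell^2$ norm, and $A:B=\operatorname{tr}(AB)$. Grid functions may take values in $\mathbb R^N$, where $N$ may depend on $h$. A *potential* is a family of maps $V_h:\Omega_h\to\mathbb R^{N\times N}$ whose operator norms satisfy
$$\sup_{\Omega_h}|V_h|=o(h^{-3/2}).\tag{1.2}$$

By absorbing the constant $sh$ into $\varphi$, we may take $s=1/h$. We call $\varphi\in C(\Omega)$ a *Carleman weight* if, for every compact $K\subset\Omega$ and every $\varepsilon>0$,
$$\|e^{\varphi/h}u\|\le e^{\varepsilon/h}\|e^{\varphi/h}\Delta_hu\|\tag{1.3}$$
for all small $h$ and all $u$ supported in $K_h$.

For $\zeta=\eta+i\xi\in\mathbb C^d$ set
$$p(\zeta)=\sum_j\cosh\zeta_j-d,\qquad v=\nabla p=(\sinh\zeta_j)_j,\qquad M(\zeta)=\operatorname{Re}(v\otimes\bar v).$$
Thus $\frac{h^2}{2}\Delta_he^{\zeta\cdot x/h}=p(\zeta)e^{\zeta\cdot x/h}$. Let
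$$Z=\{p(\zeta)=0,\ \eta\ne0\},\qquad Z'=\{\zeta\in Z:\xi\notin\pi\mathbb Z^d\},\qquad Z_\eta=\{\zeta\in Z:\operatorname{Re}\zeta=\eta\}.$$
The sets $Z,Z'$ and the matrix $M$ are invariant under $\zeta\mapsto-\zeta$. Each $Z_\eta$ is compact modulo $2\pi i\mathbb Z^d$.

Let $f:\Omega\to[-\infty,\infty)$ be upper semicontinuous. A *test function* for $f$ at $x$ is a smooth $\phi$ such that $f-\phi$ has a finite local maximum at $x$. We say that:

- $f$ is *pseudoconvex* if every test function satisfies $M(\zeta):\nabla^2\phi(x)\ge0$ for **all** $\zeta\in Z'\cap Z_{\nabla\phi(x)}$;
- $f$ is a *subsolution* if every test function with $\nabla\phi(x)\neq0$ satisfies $M(\zeta):\nabla^2\phi(x)\ge0$ for **some** $\zeta\in Z_{\nabla\phi(x)}$.

Since $M\ge0$, for smooth $f$ it suffices to take $\phi=f$.

**Theorem 1.1.** *Let $d\ge2$. A function $\varphi\in C(\Omega)$ is a Carleman weight if and only if it is pseudoconvex. In that case (1.3) also holds with $\Delta_h-V_h$ in place of $\Delta_h$, for every potential satisfying (1.2).*

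For the weights $e^{\lambda\psi}$, the relevant number is
$$\kappa_d=\inf\{|\eta|_\infty:\ \zeta\in Z,\ \eta\cdot v=0\}.$$

**Theorem 1.2.** *Write $\varphi=e^{\lambda\psi}$, and let $0<\kappa<\infty$.*

1. *Let $\kappa<\kappa_d$, and let $\psi$ be smooth without critical points near a compact set $K$. There is $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $\sigma>0$ and $\sigma\max_K|\nabla\varphi|_\infty\le\kappa$, then (1.1) holds for $s=\sigma/h$, small $h$, and $u$ supported in $K_h$, with $C$ independent of $h$ and $u$.*
2. *Let $\kappa>\kappa_d$. There are a bounded open set $\Omega$ and a function $\psi$, smooth without critical points near $\overline\Omega$, with the following property. For every $\lambda\ge1$ there is $\sigma>0$ such that $\sigma\max_{\overline\Omega}|\nabla\varphi|_\infty\le\kappa$ and $\sigma\varphi$ is not a Carleman weight.*
3. *We have $\kappa_2=\infty$. For $d\ge3$ we have $\kappa_*\le\kappa_d<\infty$, and $\kappa_d\to\kappa_*$ as $d\to\infty$. Here $\kappa_*=2.399\ldots$ is the positive root of $\kappa\tanh(\kappa/2)=2$.*

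In the plane both notions reduce to one operator. Set
$$\tau(\eta)=\frac{\sqrt2\,(\sinh\eta_2,\ \sinh\eta_1)}{\cosh\eta_1+\cosh\eta_2},\qquad G(\eta)=I-\tau\otimes\tau,\qquad \mathcal L\phi=G(\nabla\phi):\nabla^2\phi .$$
With $e_\pm=(1,\pm1)/\sqrt2$, one has
$$\tau=\tanh\tfrac{\eta_1+\eta_2}2\,e_+-\tanh\tfrac{\eta_1-\eta_2}2\,e_-,\qquad 1-|\tau|^2=\frac{4-(\cosh\eta_1-\cosh\eta_2)^2}{(\cosh\eta_1+\cosh\eta_2)^2}.\tag{1.4}$$
By Lemma 2.3, the conditions on a test function with $\nabla\phi\ne0$ become
$$\text{pseudoconvex:}\quad|\tau(\nabla\phi)|\ge1\ \text{ or }\ \mathcal L\phi\ge0;\qquad\quad\text{subsolution:}\quad|\tau(\nabla\phi)|\le1\ \text{ and }\ \mathcal L\phi\ge0.$$

The *upper profile* of a family $(u_h)$ of functions on $\Omega_h$ is
$$w(x)=\limsup_{h\to0,\ y\to x}h\log|u_h(y)|.$$
It is the *profile* if, moreover, for each $x$ there are nodes $x_h\to x$ with $h\log|u_h(x_h)|\to w(x)$. The $u_h$ are *local solutions* if, for each compact $K\subset\Omega$, the equation $\Delta_hu_h=V_hu_h$ holds on $K_h$ for small $h$.

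**Theorem 1.3.** *Let $d=2$, and fix any potential satisfying (1.2). For an upper semicontinuous $w:\Omega\to[-\infty,\infty)$, the following are equivalent:*

*(a) $w$ is a subsolution;*

*(b) $w$ is the profile of a family of local solutions;*

*(c) $w$ is the upper profile of a family of local solutions.*

In particular, the possible profiles do not depend on the potential.

**Remark 1.4.** For $d=2$, smooth $\varphi$ and small $\sigma=sh$,
$$\sigma^{-1}\mathcal L(\sigma\varphi)=\Delta\varphi-\frac{\sigma^2}2\big(\varphi_2^2\varphi_{11}+2\varphi_1\varphi_2\varphi_{12}+\varphi_1^2\varphi_{22}\big)+O(\sigma^4),$$
where subscripts denote derivatives. This displays the effect of the $(sh)^2$ errors. For every $\sigma>0$, the function $\mathcal L(\sigma x_1x_2)$ has the sign of $-x_1x_2$, so $\sigma x_1x_2$ is not a Carleman weight near $0$.

There is an exact substitute on $\{|x_1|+|x_2|<1\}$. Let $E(t)=\int_0^t\operatorname{artanh}$ and
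$$\varphi=E(x_1+x_2)-E(x_1-x_2)=2x_1x_2+O(|x|^4).$$
By (1.4), $\mathcal L(\pm\varphi)=0$. Hence $\varphi$ and $-\varphi$ are both Carleman weights, so $\varphi$ is a lattice analogue of the limiting weights of [14].

**Remark 1.5.** Theorem 1.3 covers the implicit Euler scheme of [17] in the plane, with unit diffusion and zero initial datum, away from the control and the boundary:
$$\frac{y^k-y^{k-1}}{\Delta t}-\Delta_hy^k+a^ky^k=0\quad(1\le k\le N),\qquad y^0=0.$$
The vector $u_h=\sqrt{\Delta t}\,(y^1,\dots,y^N)$ solves $\Delta_hu_h=V_hu_h$ with $|V_h|\le2/\Delta t+\|a\|_\infty$. So (1.2) holds if $a$ is uniformly bounded and $h^{3/2}=o(\Delta t)$.

Section 2 describes the set $Z$, and Section 3 proves a comparison principle. In Section 4 we state a Carleman estimate for smooth weights and deduce Theorems 1.1 and 1.2. Theorem 1.3 is proved in Section 5. Section 6 contains concluding remarks, and Section 7 proves the estimate for smooth weights.

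## 2. Geometry of the characteristic set

Write $\mathsf c_j=\cosh\eta_j$ and $\mathsf s_j=\sinh\eta_j$. The equation $p=0$ reads
$$\sum_j\mathsf c_j\cos\xi_j=d,\qquad\sum_j\mathsf s_j\sin\xi_j=0,\tag{2.1}$$
and $v_j=\mathsf s_j\cos\xi_j+i\mathsf c_j\sin\xi_j$. The convexification $\psi\mapsto e^{\lambda\psi}$ relies on $\eta\cdot v\ne0$, which may fail on the lattice. We replace $\eta$ by
$$Y(\eta)=(\tanh\eta_1,\dots,\tanh\eta_d).$$

**Lemma 2.1.** *On $Z$, the number $Y(\eta)\cdot v$ is real, and*
$$Y(\eta)\cdot v\ge\sum_j(1-1/\mathsf c_j)>0.\tag{2.2}$$
*On $Z'$, the vectors $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. For small $\eta\ne0$, the set $Z_\eta$ is nonempty and contained in $Z'$, and on it $|\eta\cdot v|\ge c|\eta||v|$, with $c=c(d)>0$.*

*Proof.* By (2.1), $Y\cdot v=d-\sum_j\cos\xi_j/\mathsf c_j$, which gives (2.2). Thus $Y\cdot\operatorname{Re}v>0=Y\cdot\operatorname{Im}v$. Independence follows because $\operatorname{Im}v\ne0$ on $Z'$.

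Let $\eta\neq0$ be small. From $\sum\mathsf c_j(1-\cos\xi_j)=\sum(\mathsf c_j-1)$ we get $0<|\xi|\le C|\eta|$ modulo $2\pi\mathbb Z^d$. Hence $Z_\eta\subset Z'$ and $|v|\le C|\eta|$. Since $Y=\eta+O(|\eta|^3)$, (2.2) gives $|\eta\cdot v|\ge|\eta|^2/4$.

Finally, take a unit vector $m\perp(\mathsf s_j)_j$ and put $\xi_j=\arcsin(tm_j)$. Then $p(\eta+i\xi)$ is real, positive at $t=0$ and negative at $t=1$. So $Z_\eta\ne\emptyset$. ∎

The fibers $Z_\eta$ do not depend on $\eta$ in a Lipschitz way. The matrices $M$ do, when $\eta$ moves in the direction $-Y$.

**Lemma 2.2.** *Let $\mathcal K\subset\mathbb R^d\setminus\{0\}$ be compact. There are $c,C>0$ with the following property. If $\eta\in\mathcal K$, $\zeta\in Z_\eta$, $0<\delta\le c$ and $|y-Y(\eta)|\le c$, then there is $\zeta'\in Z'\cap Z_{\eta-\delta y}$ with $|M(\zeta')-M(\zeta)|\le C\delta$.*

*Proof.* By compactness, it suffices to treat $\zeta$ near a fixed $\zeta^0=\eta^0+i\xi^0\in Z$. If $\zeta^0\in Z'$, Lemma 2.1 shows that $\xi\mapsto p(\eta+i\xi)$ is a submersion near $\zeta^0$. The implicit function theorem then gives $\zeta'$ with $|\zeta'-\zeta|\le C\delta$.

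Otherwise $\epsilon_j=\cos\xi_j^0=\pm1$, and some $\epsilon_j$ equals $-1$ because $\sum\mathsf c_j>d$. Use the coordinates $u_j=\epsilon_j\sin\xi_j$, and set $f(\eta)=\sum\epsilon_j\mathsf c_j-d$ and $n=\nabla f$. Then
$$\operatorname{Im}p=n\cdot u,\qquad\operatorname{Re}p=f(\eta)+Q(u)+O(|u|^4),\qquad Q(u)=-\tfrac12\sum_j\epsilon_j\mathsf c_ju_j^2 .$$
Since $n(\eta^0)=v(\zeta^0)$, we have $n\cdot Y>0$ near $\eta^0$. The hyperplane $n^\perp$ is the $Q$-orthogonal complement of $Y$, and $Q(Y)=-\frac12n\cdot Y<0$. Therefore $Q$ is nondegenerate on $n^\perp$ and has a positive direction there.

The Morse lemma with parameters gives coordinates $t=(t_+,t_-)$ on $n(\eta)^\perp$, centered at $u=0$, with $\dim t_+\ge1$, in which $Z$ is given by
$$f(\eta)+|t_+|^2-|t_-|^2=0.$$
As $M$ is even in $u$, we have $|\partial_tM|\le C|t|$.

Now $f(\eta-\delta y)=f(\eta)-\delta'$ with $0<\delta'\le C\delta$. If $|t_-|^2\ge\max(|t_+|^2,2\delta')$, shorten $t_-$ so that $|t_-|^2$ decreases by $\delta'$. Otherwise lengthen $t_+$ so that $|t_+|^2$ increases by $\delta'$, in any direction if $t_+=0$. In both cases the new point $t'$ is nonzero, and
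$$|t'-t|\,(|t|+|t'|)\le4\delta'.$$
So $(\eta-\delta y,t')$ is a point of $Z'$ with the required property. ∎

**Lemma 2.3.** *Let $d=2$ and $\eta\ne0$. Then $Z_\eta\ne\emptyset$ if and only if $|\tau|\le1$, and $Z_\eta\cap Z'\neq\emptyset$ if and only if $|\tau|<1$. On $Z_\eta$ we have $M=(\mathsf s_1^2+\mathsf s_2^2)G(\eta)$. Moreover, $G(\eta)\eta\cdot\eta>0$ when $|\tau|\le1$.*

*Proof.* Put $S=\mathsf s_1^2+\mathsf s_2^2$ and $\varrho=S/(\mathsf c_1+\mathsf c_2)$. Direct computation gives
$$\mathsf c_j^2-(\mathsf c_j-\varrho)^2=SG_{jj}=\mathsf s_j^2+\mathsf s_{3-j}^2(1-|\tau|^2).$$
On $Z$, the two numbers $|\cosh\zeta_j-1|=\mathsf c_j-\cos\xi_j$ coincide, and by (2.1) they equal $\varrho$. Hence (2.1) is equivalent to
$$\cos\xi_j=\mathsf c_j-\varrho,\qquad(\sin\xi_1,\sin\xi_2)=t(\mathsf s_2,-\mathsf s_1),\qquad t^2=1-|\tau|^2,\quad t\in\mathbb R.$$
This proves the first two claims. It also gives $M_{jj}=\mathsf c_j^2-\cos^2\xi_j=SG_{jj}$ and
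$$M_{12}=\mathsf s_1\mathsf s_2\big((\mathsf c_1-\varrho)(\mathsf c_2-\varrho)-\mathsf c_1\mathsf c_2t^2\big)=-\frac{2S\,\mathsf s_1\mathsf s_2}{(\mathsf c_1+\mathsf c_2)^2}=SG_{12}.$$
If $|\tau|\le1$ and $G\eta\cdot\eta=0$, then $|\tau|=1$ and $\tau$ is parallel to $\eta$. The latter means $\eta_1\mathsf s_1=\eta_2\mathsf s_2$, so $\mathsf c_1=\mathsf c_2$. By (1.4) this forces $|\tau|<1$, a contradiction. ∎

## 3. A comparison principle

A function $f$ is *semiconvex* if $f+\frac L2|x|^2$ is convex for some $L$. We use the following standard facts. For the last two, see [5, Appendix].

**(F1)** If a sum of semiconvex functions has a local maximum at $x$, each of them is differentiable at $x$. The gradient of a semiconvex function is continuous on the set where it exists.

**(F2)** (Alexandrov, Jensen.) A semiconvex $f$ is twice differentiable almost everywhere. If $\phi$ is a test function for $f$ at $x$, then every set of full measure contains points $x_k\to x$ with $\nabla f(x_k)\to\nabla\phi(x)$ and $\nabla^2f(x_k)\le\nabla^2\phi(x)+o(1)I$.

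**(F3)** If $f\not\equiv-\infty$ is upper semicontinuous on a compact set $K$, the sup-convolution
$$f^\alpha(x)=\max_{y\in K}\big(f(y)-|x-y|^2/\alpha\big)$$
is semiconvex on $\mathbb R^d$. If $\phi$ is a test function for $f^\alpha$ at $x$ and a maximizer $y$ is interior to $K$, then $\phi(\cdot+x-y)$ is a test function for $f$ at $y$.

At a point where $f$ is twice differentiable, the conditions of Section 1.1 apply to $\nabla f$ and $\nabla^2f$ themselves. To see this, add a small multiple of the squared distance to the Taylor polynomial, and use the compactness of $Z_\eta$.

**Lemma 3.1.** *Let $f$ be continuous, and either pseudoconvex or a subsolution. If $f$ has a local maximum at $x_0$, it is constant near $x_0$.*

*Proof.* Otherwise choose $y$ close to $x_0$ with $f(y)<f(x_0)$, and let $r$ be its distance to $\{f=f(x_0)\}$. Let $b=e^{-\Lambda|x-y|}$. For small $\varepsilon$, the maximum of $f+\varepsilon b$ over $r/2\le|x-y|\le2r$ is interior. So $\phi=-\varepsilon b$ is a test function with small nonzero gradient. With $\nu=(x-y)/|x-y|$,
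$$\nabla^2b=b\Big(\Lambda^2\nu\otimes\nu-\frac{\Lambda}{|x-y|}(I-\nu\otimes\nu)\Big).\tag{3.1}$$
Fix $\Lambda$ large and then $\varepsilon$ small. Lemma 2.1 gives $M:\nabla^2\phi<0$ on the nonempty set $Z_{\nabla\phi}\subset Z'$. This contradicts either hypothesis. ∎

**Proposition 3.2.** *Let $w,\varphi$ be semiconvex on $\mathbb R^d$. Suppose that, in a bounded open set $U$, the function $w$ is a subsolution and $\varphi$ is pseudoconvex. Then $\max_{\overline U}(w+\varphi)=\max_{\partial U}(w+\varphi)$.*

Our two conditions are dual in the spirit of Harvey and Lawson [11]. Step 2 below follows an idea of Barles and Busca [1].

*Proof.* Suppose not, and let $\Gamma\subset U$ be the compact set of maximum points. Let $L$ be a semiconvexity constant for both functions.

*Step 1: $\nabla w$ vanishes somewhere on $\Gamma$.* Otherwise, by (F1), $\nabla w(\Gamma)$ has a compact neighborhood $\mathcal K\subset\mathbb R^d\setminus\{0\}$. Let $\beta>0$ be the minimum over $\mathcal K$ of the lower bound in (2.2). For $\Lambda$ to be chosen, set $H(x,q)=\exp(-\Lambda x\cdot Y(q))$. This function and its derivatives are bounded on $\overline U\times\mathbb R^d$. Let $(x_\varepsilon,y_\varepsilon)$ maximize
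$$w(x)+\varphi(y)-\frac{|x-y|^2}{2\varepsilon}+\varepsilon^2H\Big(x,\frac{x-y}\varepsilon\Big)$$
over $\overline U\times\overline U$. As $\varepsilon\to0$, both points approach $\Gamma$. Put $q=(x_\varepsilon-y_\varepsilon)/\varepsilon$ and $\delta=\varepsilon^2\Lambda H(x_\varepsilon,q)$. By (F1), for small $\varepsilon$,
$$\eta:=\nabla w(x_\varepsilon)=q+O(\varepsilon),\qquad\eta\in\operatorname{int}\mathcal K,\qquad-\nabla\varphi(y_\varepsilon)=\eta-\delta Y(q).$$

Fix such an $\varepsilon$. The function $w(x)+\varphi(x-\varepsilon q)+\varepsilon^2H(x,q)$ has a local maximum at $x_\varepsilon$. By (F2), there are $x_k\to x_\varepsilon$ such that $X_k=\nabla^2w(x_k)$ and $X_k'=\nabla^2\varphi(x_k-\varepsilon q)$ exist and
$$X_k+X_k'\le-\delta\Lambda\,Y(q)\otimes Y(q)+o(1)I.$$
Both matrices are at least $-LI$, so their norms are at most $L+o(1)$. By (F1), $\eta_k=\nabla w(x_k)\to\eta$, and $-\nabla\varphi(x_k-\varepsilon q)=\eta_k-\delta Y_k$ with $Y_k\to Y(q)$.

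Since $w$ is a subsolution, there is $\zeta_k\in Z_{\eta_k}$ with $M(\zeta_k):X_k\ge0$. For small $\varepsilon$ and large $k$, Lemma 2.2 gives $\zeta_k'\in Z'\cap Z_{\eta_k-\delta Y_k}$ with $|M(\zeta_k')-M(\zeta_k)|\le C\delta$. Pseudoconvexity, applied at $-\zeta'_k$, gives $M(\zeta_k'):X_k'\ge0$. Also $|Y(q)\cdot v(\zeta_k)|\ge\beta/2$. Adding the two inequalities and letting $k\to\infty$, we get
$$0\le-\delta\Lambda\beta^2/4+CL\delta,$$
where $C$ depends only on $\mathcal K$ and $d$. This is false if $\Lambda$ was chosen large enough.

*Step 2: $\Gamma$ is open.* Take an open set $U'$ with $\Gamma\subset U'\Subset U$, and put $m(z)=\max_{\overline{U'}}\big(w(\cdot+z)+\varphi\big)$. For small $z$, Step 1 applies to $w(\cdot+z)$ in $U'$ and yields a maximum point $x_z$ with $\nabla w(x_z+z)=0$. By semiconvexity,
$$m(z')\ge m(z)-\tfrac L2|z'-z|^2$$
for all small $z,z'$. Hence $m$ is constant near $0$.

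For $x_0\in\Gamma$ it follows that $w(x_0+z)\le w(x_0)$ for small $z$. By Lemma 3.1, $w$ is constant near $x_0$. Then $\varphi$ has a local maximum at $x_0$, so it too is constant nearby. Thus $\Gamma$ is open, compact and nonempty, which is impossible. ∎

## 4. Carleman estimate

The following lattice form of Hörmander's sufficient condition is proved in Section 7.

**Theorem 4.1.** *Let $\varphi$ be smooth near a compact set $K$. Suppose that, for all $x\in K$, we have $\nabla\varphi(x)\ne0$ and $M(\zeta):\nabla^2\varphi(x)>0$ on $Z_{\nabla\varphi(x)}$. Then, for small $h$ and $u$ supported in $K_h$,*
$$\|e^{\varphi/h}u\|\le Ch^{3/2}\|e^{\varphi/h}\Delta_hu\|.$$

By absorption, the same estimate holds for $\Delta_h-V_h$ under (1.2).

**Lemma 4.2.** *Let $w<\infty$ and $F$ be the upper profiles of $u_h$ and $(\Delta_h-V_h)u_h$, possibly along a sequence $h\to0$. Then $w$ satisfies the subsolution condition at every $x_0$ with $F(x_0)<w(x_0)$.*

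*Proof.* Suppose that the condition fails for a test function $\phi$, normalized by $\phi(x_0)=w(x_0)$. By compactness of the fibers, it still fails after we add a small multiple of $|x-x_0|^2$ to $\phi$. There is then a small closed ball $B$ about $x_0$ such that $-\phi$ satisfies the hypothesis of Theorem 4.1 on $B$, $F<\phi$ on $B$, and $w<\phi$ on $B\setminus\{x_0\}$.

Let $\chi\in C_c^\infty(\operatorname{int}B)$ equal $1$ near $x_0$. We have
$$(\Delta_h-V_h)(\chi u_h)=\chi(\Delta_h-V_h)u_h+[\Delta_h,\chi]u_h,$$
and both terms are $O(e^{(\phi-c)/h})$ for some $c>0$. By Theorem 4.1, $\|e^{-\phi/h}\chi u_h\|$ is exponentially small. This contradicts $w(x_0)=\phi(x_0)$. ∎

In the opposite direction, we construct Gaussian packets that are exact solutions.

**Lemma 4.3.** *Let $\phi$ be smooth near $x_0$, and let $\zeta^0\in Z'\cap Z_{\nabla\phi(x_0)}$ satisfy $M(\zeta^0):\nabla^2\phi(x_0)>0$. Let $x_h$ be a node nearest to $x_0$. There are a ball $B$ about $x_0$, constants $c,C>0$, and real functions $g_h$ with $\Delta_hg_h=0$ such that, for small $h$,*
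$$|g_h|\le Ce^{(\phi-c|x-x_0|^2)/h}\ \text{ on }B,\qquad g_h(x_h)\ge h^de^{\phi(x_h)/h}.$$

*Proof.* Let $X=\nabla^2\phi(x_0)$ and $v=v(\zeta^0)$. Choose linear coordinates $y$ whose first two basis vectors are $\operatorname{Re}v$ and $\operatorname{Im}v$. In these coordinates the hypothesis reads $X_{11}+X_{22}>0$. The linear forms
$$\ell_1=\alpha(y_1+iy_2),\qquad\ell_k=iAy_{k+1}\quad(2\le k\le d-1)$$
vanish at $v$. Choose $\alpha\in\mathbb C$ so that $\operatorname{Re}\ell_1^2$ is the trace-free part of $X$ on the $(y_1,y_2)$-plane. For large real $A$, there is then $c>0$ with
$$\operatorname{Re}\sum_k\ell_k(x)^2\le Xx\cdot x-6c|x|^2\qquad(x\in\mathbb R^d).$$

Write $\ell_k(x)=b_k\cdot x$. The vectors $b_k$ are tangent to $Z$ at $\zeta^0$. So there is a holomorphic map $\zeta(t)\in Z$, defined near $0\in\mathbb C^{d-1}$, with $\zeta(0)=\zeta^0$ and $\partial_k\zeta(0)=b_k$. For a small fixed $t_0$, set
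$$I_h(x)=\int_{[-t_0,t_0]^{d-1}}\exp\Big(\frac{\zeta(t)\cdot x-\frac12\sum_kt_k^2}h\Big)dt.$$
Then $\Delta_hI_h=0$, and $I_h(0)\ge h^{(d-1)/2}$ for small $h$. The numerator in the exponent equals
$$\zeta^0\cdot x+\tfrac12\sum\ell_k^2-\tfrac12\sum(t_k-\ell_k)^2+O(|t|^2|x|).$$

For small $x$, deform the path of each $t_k$ to the polygon with vertices $-t_0,\ -t_0+\ell_k,\ t_0+\ell_k,\ t_0$. On it, $\operatorname{Re}(t_k-\ell_k)^2\ge\frac12|t_k-\ell_k|^2$, and the error term is at most $C|x||t-\ell|^2+C|x|^3$. Therefore
$$|I_h(x)|\le C\exp\Big(\frac{\nabla\phi(x_0)\cdot x+\frac12Xx\cdot x-2c|x|^2}h\Big).$$
Take $g_h(x)=e^{\phi(x_0)/h}\operatorname{Re}I_h(x-x_h)$. The shift $x_h-x_0=O(h)$ affects only the constants. ∎

*Proof of Theorem 1.1.* Suppose that $\varphi$ is not pseudoconvex. There are then a test function $\phi\ge\varphi$ near some $x_0$, with equality at $x_0$, and $\zeta\in Z'\cap Z_{\nabla\phi(x_0)}$ with $M(\zeta):\nabla^2\phi(x_0)<0$. Apply Lemma 4.3 to $-\phi$ and $-\zeta$. Let $u=\chi g_h$, where $\chi$ is a cutoff with small support, equal to $1$ near $x_0$. Then $\|e^{\varphi/h}\Delta_hu\|\le e^{-c'/h}$ for some $c'>0$. On the other hand, $\|e^{\varphi/h}u\|\ge e^{-o(1)/h}$ by continuity of $\varphi$. So (1.3) fails.

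Conversely, let $\varphi$ be pseudoconvex, and suppose that the estimate fails for $\Delta_h-V_h$. Along a sequence $h\to0$ there are $u_h$, supported in a compact set $K$, with
$$\|e^{\varphi/h}u_h\|=1,\qquad\|e^{\varphi/h}(\Delta_h-V_h)u_h\|\le e^{-\varepsilon/h}.$$
Their upper profile $w$ equals $-\infty$ outside $K$, and $\max_K(w+\varphi)=0$. By Lemma 4.2, $w$ satisfies the subsolution condition wherever $w+\varphi>-\varepsilon$.

Form the sup-convolutions $w^\alpha,\varphi^\alpha$ over a compact neighborhood $K'\subset\Omega$ of $K$, and let
$$U=\{x\in\operatorname{int}K':\ w^\alpha+\varphi^\alpha>-\varepsilon/2\}.$$
For $x\in\overline U$, the maximizers in both sup-convolutions lie within $O(\sqrt\alpha)$ of $x$, and those for $w^\alpha$ belong to $K$. For small $\alpha$, therefore, $\overline U$ and all these maximizers are interior to $K'$. By uniform continuity of $\varphi$, the maximizers for $w^\alpha$ also satisfy $w+\varphi>-\varepsilon$.

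By (F3), $w^\alpha$ is a subsolution and $\varphi^\alpha$ is pseudoconvex in $U$. Their sum equals $-\varepsilon/2$ on $\partial U$ and is nonnegative at some point of $U$. This contradicts Proposition 3.2. ∎

*Proof of Theorem 1.2.* (1) By Lemma 2.1 and compactness, $|\eta\cdot v|\ge c|\eta||v|>0$ on $Z\cap\{|\eta|_\infty\le\kappa\}$. For $\eta=\sigma\nabla\varphi(x)$, which is parallel to $\nabla\psi(x)$, this gives
$$M:\nabla^2\varphi\ge\lambda\varphi\,|v|^2\big(\lambda c^2|\nabla\psi|^2-|\nabla^2\psi|\big).$$
The right side is positive for $\lambda\ge\lambda_0$. Apply Theorem 4.1 to $\sigma\varphi$.

(2) Take $\zeta\in Z$ with $\eta\cdot v=0$ and $|\eta|_\infty<\kappa$. Choose $\varepsilon\in(0,1)$ with $e^\varepsilon(|\eta|_\infty+\varepsilon|\eta|)\le\kappa$, and set
$$\psi=3-|x|,\qquad\Omega=\Big\{1<|x|<2,\ \Big|\frac x{|x|}+\frac\eta{|\eta|}\Big|<\varepsilon\Big\}.$$
Given $\lambda\ge1$, let $x_0=-(1+\varepsilon/\lambda)\eta/|\eta|$, and define $\sigma$ by $\sigma\nabla\varphi(x_0)=\eta$. Then $\sigma|\nabla\varphi|_\infty\le\kappa$ on $\overline\Omega$.

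By (3.1), $\nabla^2\varphi(x_0)$ is invertible and $M(\zeta):\nabla^2\varphi(x_0)<0$. Lemma 2.2 provides $\zeta'\in Z'$ with $\operatorname{Re}\zeta'$ and $M(\zeta')$ arbitrarily close to $\eta$ and $M(\zeta)$. By the inverse function theorem, $\operatorname{Re}\zeta'=\sigma\nabla\varphi(x')$ for some $x'$ close to $x_0$. So $\sigma\varphi$ is not pseudoconvex, and Theorem 1.1 applies.

(3) Since $|\eta\cdot v|^2=M\eta\cdot\eta$, Lemma 2.3 gives $\kappa_2=\infty$. In any dimension, (2.1) gives
$$\operatorname{Re}(\eta\cdot v)=\sum_j\big[2+(\eta_j\mathsf s_j-2\mathsf c_j)\cos\xi_j\big].$$
The function $t\sinh t-2\cosh t$ increases strictly from $-2$ to $2$ on $[0,\kappa_*]$. Hence the sum is positive when $0<|\eta|_\infty<\kappa_*$, and $\kappa_d\ge\kappa_*$.

Let $d\ge3$. For $b>0$, define $a>0$ by $(d-1)(\cosh a-1)=\cosh b+1$. Then $\zeta=(b+i\pi,a,\dots,a)\in Z$, and
$$\eta\cdot v=(\cosh b+1)\big(a\coth\tfrac a2-b\tanh\tfrac b2\big).$$
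This is positive for $b\le\kappa_*$. It is negative for large $b$, because $a=b-\log(d-1)+o(1)$. It therefore has a zero, so $\kappa_d<\infty$. At any zero we have $a<b$, and thus $|\eta|_\infty=b$. Finally, for fixed $b>\kappa_*$ the expression is negative for large $d$, since $a\to0$. Hence $\limsup\kappa_d\le\kappa_*$. ∎

## 5. Asymptotic behavior of solutions in the plane

Let $d=2$. We first perturb a subsolution into a strict one.

**Lemma 5.1.** *Let $w$ be semiconvex on $\mathbb R^2$ and a subsolution in a bounded open set $U$. There is $\Lambda>0$ such that, for all small $\varepsilon>0$, the function*
$$\tilde w=w+\frac\varepsilon\Lambda e^{-\Lambda w}+\frac{\varepsilon^2}\Lambda e^{\Lambda x_1}$$
*is pseudoconvex in $U$ and satisfies, almost everywhere in $U$,*
$$\nabla\tilde w\ne0,\qquad|\tau(\nabla\tilde w)|<1,\qquad\mathcal L\tilde w>0.\tag{5.1}$$

*Proof.* Write $\eta=\nabla w$ and $X=\nabla^2w$. Recall that $X=0$ almost everywhere on $\{\eta=0\}$. Thus, for some $L$, almost everywhere in $U$,
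$$|\eta|\le L,\qquad X\ge-LI,\qquad|\tau(\eta)|\le1,\qquad G(\eta):X\ge0.$$
Put $\delta=\varepsilon e^{-\Lambda w}$, $\delta'=\varepsilon^2e^{\Lambda x_1}$, $R=\delta\,\eta\otimes\eta+\delta'e_1\otimes e_1$ and $\gamma=\operatorname{tr}R>0$. Then
$$\eta':=\nabla\tilde w=(1-\delta)\eta+\delta'e_1,\qquad\nabla^2\tilde w=(1-\delta)X+\Lambda R.$$
For fixed $\Lambda$, both $\delta$ and $\delta'/\delta$ tend uniformly to zero with $\varepsilon$. Let $\tau',G'$ denote the values at $\eta'$. We claim that, for small $\varepsilon$ and with constants depending only on $L$,
$$|\tau'|<1,\qquad|G'-G|\le C\gamma,\qquad G'\ge(1-C\gamma)G,\qquad G:R\ge c\gamma.\tag{5.2}$$

If $|\eta|\le1$, then $G\ge\frac12I$ by (1.4). Since $|\nabla G(\eta)|\le C|\eta|$, all four inequalities follow.

If $|\eta|\ge1$, then $\gamma$ is comparable to $\delta$. The second inequality is clear, and the fourth follows from Lemma 2.3. By (1.4), the radial derivative of $|\tau|^2$ is positive away from $0$, so
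$$|\tau'|^2\le(1-c\delta)|\tau|^2,\qquad|\tau'-\tau|\le C\delta.$$
This gives the first inequality. For the third, let $\theta=C^2\delta/c$ and $P=\theta I+(1-\theta)\tau\otimes\tau$. The eigenvalue of $P$ along $\tau$ is at least $|\tau|^2$, and the other one is $\theta$. Hence
$$P^{-1}\tau'\cdot\tau'\le\frac{|\tau'|^2}{|\tau|^2}+\frac{C^2\delta^2}\theta\le1.$$
So $\tau'\otimes\tau'\le P$, that is, $G'\ge(1-\theta)G$. This proves (5.2).

Since $X+LI\ge0$, (5.2) yields
$$G':X\ge(1-C\gamma)\,G:(X+LI)-L\operatorname{tr}G'\ge-C_1\gamma,$$
with $C_1$ depending only on $L$. Therefore $\mathcal L\tilde w\ge(c\Lambda/2-C_1)\gamma>0$, once $\Lambda$ is large and $\varepsilon$ is small. In particular $\nabla^2\tilde w\ne0$, and hence $\nabla\tilde w\ne0$, almost everywhere.

Finally, $\tilde w$ is locally semiconvex. By (F2) and (5.1), each of its test functions in $U$ satisfies $\mathcal L\phi\ge0$. ∎

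We also need the dual form of a Carleman estimate. Suppose that
$$\|e^{\varphi/h}u\|\le A\|e^{\varphi/h}(\Delta_h-V_h^T)u\|$$
for all $u$ supported in $K_h$. By taking adjoints, we find for every $f$ a function $g$ with
$$(\Delta_h-V_h)g=f\ \text{ on }K_h,\qquad\|e^{-\varphi/h}g\|\le A\|e^{-\varphi/h}f\|_{\ell^2(K_h)}.\tag{5.3}$$
Gluing local peaks and correcting the error in this way is Hörmander's method for approximating subharmonic functions by normalized logarithms of holomorphic ones [13, Section 4.2].

*Proof of Theorem 1.3.* Clearly (b) implies (c), and (c) implies (a) by Lemma 4.2. We prove that (a) implies (b).

*Step 1: local solutions with a potential.* Let $\phi$ be smooth near $z$ and satisfy (5.1) at $z$. By Lemma 2.3, both Lemma 4.3 and Theorem 4.1 apply to $\phi$ on a small closed ball $B$ about $z$. Multiply the function $g_h$ of Lemma 4.3 by a unit vector of $\mathbb R^N$, and put $m_h=\|e^{-\phi/h}g_h\|_{\ell^2(B_h)}$. Then $h^2\le m_h\le C/h$, and the region $|x-z|>h^{1/4}$ contributes $o(m_h)$ to this norm.

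By (5.3) and (1.2), there is $g_h'$ with $(\Delta_h-V_h)g_h'=V_hg_h$ on $B_h$ and $\|e^{-\phi/h}g_h'\|=o(m_h)$. So $\tilde g_h=g_h+g_h'$ solves $(\Delta_h-V_h)\tilde g_h=0$ on $B_h$, and
$$|\tilde g_h|\le Ch^{-1}e^{\phi/h}\ \text{ on }B_h,\qquad|\tilde g_h(z_h)|\ge h^4e^{\phi(z_h)/h}\tag{5.4}$$
for some nodes $z_h\to z$.

*Step 2: semiconvex subsolutions.* Let $U\Subset U'\Subset\Omega$ be open, and let $w$ be semiconvex on $\mathbb R^2$ and a subsolution in $U'$. Given $\beta>0$, we construct, for all small $h$, a solution $u_h$ on $U_h$ such that
$$h\log|u_h|\le w+\beta\ \text{ on }U_h,\qquad\max_{y\in U_h,\ |y-x|\le\beta}h\log|u_h(y)|\ge w(x)-\beta\ \text{ for all }x\in U.\tag{5.5}$$

Take $\tilde w$ from Lemma 5.1 with $|\tilde w-w|\le\beta/4$ on $U'$. Choose a finite set $F\subset U$ of points where $\tilde w$ is twice differentiable and (5.1) holds. We take $F$ so dense that each $x\in U$ has some $z\in F$ with $|x-z|+|w(x)-w(z)|\le\beta/2$.

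For $z\in F$, let $\phi_z$ be the second-order Taylor polynomial of $\tilde w$ at $z$, minus $2c|x-z|^2$. For small $c>0$, it satisfies (5.1) at $z$, and $\phi_z\le\tilde w-c|x-z|^2$ near $z$. Let $\tilde g_{z,h}$ be the corresponding solutions from Step 1. Take cutoffs $\chi_z$, equal to $1$ near $z$, with small disjoint supports in $U$, and set $g=\sum_z\chi_z\tilde g_{z,h}$. Then, for some $c'>0$,
$$\|e^{-\tilde w/h}(\Delta_h-V_h)g\|\le e^{-2c'/h}.$$

By Theorem 1.1, $\tilde w$ is a Carleman weight in $U'$, also for $\Delta_h-V_h^T$. So (5.3) gives $g''$ such that $u_h=g-g''$ solves the equation on $U_h$ and $|g''|\le e^{(\tilde w-c')/h}$. Together with (5.4), this proves (5.5).

*Step 3: general subsolutions.* Exhaust $\Omega$ by open sets $U_j\Subset U_{j+1}$. The function $\max(w,-j)$ is a locally bounded subsolution. Let $w_j$ be its sup-convolution over $\overline{U_{j+2}}$, with parameter so small that $w_j$ is a subsolution in $U_{j+1}$ and
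$$w(x)\le w_j(x)\le\max\Big(-j,\ \sup_{y\in\Omega,\ |y-x|\le1/j}w(y)\Big)\qquad(x\in U_j).$$
Step 2, with $\beta=1/j$, gives solutions $u_{j,h}$ on $U_j$ for $h\le h_j$. We may assume that $h_j$ decreases strictly to $0$. Set $u_h=u_{j,h}$ for $h_{j+1}<h\le h_j$. By (5.5) and upper semicontinuity, these local solutions have profile $w$. ∎

**Remark 5.2.** For systems, (1.2) cannot be relaxed to $|V_h|\le\varepsilon h^{-3/2}$. For small $\varepsilon$, the function $w=x_1-\varepsilon^2|x|^2$ has $|\tau(\nabla w)|<1$ and $\mathcal Lw<0$ near the closed unit disc. Let $\ell=\sqrt h/\varepsilon$, and let $\chi\in C_c^\infty(\mathbb R^2)$ equal $1$ on $[-1,1]^2$. For $z\in\ell\mathbb Z^2$ near the disc, pick $\zeta_z\in Z_{\nabla w(z)}$. Let $u_h$ have as components the real and imaginary parts of
$$\chi\big((x-z)/\ell\big)\,e^{(w(z)+\zeta_z\cdot(x-z))/h}.$$
On the disc, $|u_h|$ is comparable to $e^{w/h}$ and $|\Delta_hu_h|\le C(h\ell)^{-1}e^{w/h}$. So $\Delta_hu_h=V_hu_h$ with $|V_h|\le C\varepsilon h^{-3/2}$, although the profile $w$ is not a subsolution.

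## 6. Concluding remarks and perspectives

The set $\{|\tau|\le1\}$ is the amoeba of the curve $z_1+z_1^{-1}+z_2+z_2^{-1}=4$. Lemma 2.3 makes explicit the known Harnack property of this curve: each fiber is a single point up to conjugation. The same property underlies the description of dimer limit shapes by Kenyon and Okounkov [15]. Their complex Burgers equation, for this curve, is a form of the eikonal equation $p(\nabla\Phi)=0$. Differentiating it gives $\nabla^2\Phi\,v=0$, and hence $\mathcal L(\operatorname{Re}\Phi)=0$ away from critical points. Its solutions therefore supply further limiting Carleman weights.

For $d\ge3$, Lemma 4.2 still shows that upper profiles of local solutions are subsolutions. We do not prove a converse. The fibers are then larger, so the subsolution condition no longer supplies the pseudoconvexity used in Section 5.

Our estimates are interior ones, for the constant-coefficient operator. Their extension to variable diffusion, to boundary terms, and to the time-dependent weights of [4, 17] is left open.

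## 7. Proof of the Carleman estimate

We use the positive commutator method [12], as [9] does on the lattice. It suffices to treat scalar functions, and we may assume $\varphi\in C_c^\infty(\mathbb R^d)$.

### 7.1. Conjugated operator

For a finite sum $b(x,\xi)=\sum_{\mu\in\mathbb Z^d}b_\mu(x)e^{i\mu\cdot\xi}$, set $\operatorname{Op}(b)z(x)=\sum_\mu b_\mu(x)z(x+h\mu)$. Write $p(\zeta)=\sum p_\mu e^{\mu\cdot\zeta}$, and let
$$b(x,\xi)=p(i\xi-\nabla\varphi(x)),\qquad b_\mu=p_\mu e^{-\mu\cdot\nabla\varphi},\qquad B=\operatorname{Op}(b).$$
By Taylor's formula, in operator norm,
$$\tfrac{h^2}2\,e^{\varphi/h}\Delta_he^{-\varphi/h}=B+O(h).\tag{7.1}$$

### 7.2. Estimate for the commutator

The pair $(\mu,\nu)$ contributes to $B^*Bz$ and to $BB^*z$ a multiple of $z(x+h\mu-h\nu)$. The respective coefficients are
$$(b_\mu b_\nu)(x-h\nu)\qquad\text{and}\qquad b_\mu(x)\,b_\nu(x+h\mu-h\nu).$$
Since $\nabla b_\mu=-b_\mu\nabla^2\varphi\,\mu$, their difference is $2h\,b_\mu b_\nu\,\nabla^2\varphi\,\mu\cdot\nu+O(h^2)$. Hence, for any constant $A>0$,
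$$h^{-1}(B^*B-BB^*)+AB^*B=\operatorname{Op}(g)+O(h),\qquad g=2M(i\xi-\nabla\varphi):\nabla^2\varphi+A|b|^2.\tag{7.2}$$
By hypothesis, the first term of $g$ is positive wherever $x\in K$ and $b=0$. By compactness, we can fix $A$ so that $g\ge2c>0$ for $x\in K$ and all $\xi$.

Take a smooth partition $\sum_k\chi_k^2=1$ of the form $\chi_k(x)=\chi(h^{-1/2}x-k)$, $k\in\mathbb Z^d$, with $\chi$ compactly supported. Let $z$ be supported in $K_h$. Since $\sum_k\chi_k(x)\chi_k(x+h\mu)=1+O(h^{1/2})$,
$$\langle\operatorname{Op}(g)z,z\rangle=\sum_k\langle\operatorname{Op}(g)\chi_kz,\chi_kz\rangle+O(h^{1/2})\|z\|^2.$$
In each nonzero term, freeze the coefficients at a point of $K\cap\operatorname{supp}\chi_k$. The error is $O(h^{1/2})\|\chi_kz\|^2$. By Plancherel's theorem, the frozen term is at least $2c\|\chi_kz\|^2$. Thus, for small $h$, (7.2) gives
$$c\|z\|^2\le(h^{-1}+A)\|Bz\|^2.$$
So $h^{1/2}\|z\|\le C\|Bz\|$, and the error in (7.1) can be absorbed. Taking $z=e^{\varphi/h}u$ proves Theorem 4.1. ∎
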